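# THE GENERALIZED HYBRID STEEPEST DESCENT METHOD WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cegielski and Zalas proved that the method $u^{k+1}=T_ku^k-\lambda_kFT_ku^k$ solves the variational inequality $\mathrm{VIP}(F,C)$ over a common fixed point set $C$ when $F$ is Lipschitz continuous and strongly monotone. We keep their conditions on the quasi-nonexpansive operators $T_k$ and on the steps, and we drop the monotonicity of $F$. We show that bounded iterates asymptotically follow the projected flow $\dot x\in-Fx-N_C(x)$. Hence they converge in norm whenever a point attracts all bounded sets under this flow. Next, let $F$ be the gradient of a possibly nonconvex function with the Kurdyka–Łojasiewicz property on $C$, and let the iterates be relatively compact. Then every cluster point solves $\mathrm{VIP}(F,C)$. For nonincreasing steps the whole sequence converges if $\sum_k\lambda_k\sqrt{\delta(\lambda_k)}<\infty$, where $\delta$ is computed from a modulus of regularity of the constraints. This condition is exact for every modulus: if it fails, the method diverges for a quadratic function on a disc in $\mathbb R^3$ and a suitable continuous cutter. Under linear regularity the condition reads $\sum_k\lambda_k^{3/2}<\infty$.

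**Key Words and Phrases:** variational inequality, quasi-nonexpansive operator, hybrid steepest descent method, nonconvex optimization, Kurdyka–Łojasiewicz inequality.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C26.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $F:\mathcal H\to\mathcal H$ is $\kappa$-Lipschitz continuous, $\kappa>0$. For a nonempty closed convex set $C$, the problem $\mathrm{VIP}(F,C)$ asks for $u^*\in C$ with
$$\langle Fu^*,z-u^*\rangle\ge0\quad\text{for all }z\in C.$$
We take $C=\bigcap_{i\in I}\operatorname{Fix}U_i$, where $I=\{1,\dots,m\}$ and the $U_i$ are quasi-nonexpansive. The metric projection $P_C$ is then usually unavailable. Yamada's hybrid steepest descent method [21] avoids it, and so does the *generalized hybrid steepest descent* (GHSD) method
$$y^k=T_ku^k,\qquad u^{k+1}=y^k-\lambda_kFy^k.\tag{1.1}$$
Here $\lambda_k\ge0$ and the $T_k$ are quasi-nonexpansive with $C\subseteq\operatorname{Fix}T_k$. Cegielski and Zalas [12, Theorem 6.3] proved that $u^k$ converges in norm to the solution if $F$ is strongly monotone and the following conditions hold (the terms are recalled in Section 2):

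(i) all $T_k$ are $\rho$-strongly quasi-nonexpansive for some $\rho>0$;

(ii) $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$;

(iii) there is $s$ such that, for each $i\in I$, any $s$ consecutive indices include an $l$ with $\operatorname{Fix}T_l\subseteq\operatorname{Fix}U_i$;

(iv) $\mathcal T=\{T_k\mid k\ge0\}$ is uniformly approximately shrinking;

(v) $\mathcal F=\{\operatorname{Fix}U_i\mid i\in I\}$ is boundedly regular.

Conditions of demi-closedness type replace (iv) and (v) in [1, 10, 11]. Rates under Hölder error bounds were obtained for Halpern's method by Barros, Guigues, Behling and Santos [3], and for a viscosity method by Sulaver [20]. In all these results $F$ is strongly monotone. Yamada and Ogura [22] also treated paramonotone $F$ in finite dimensions, showing that the distance to the solution set tends to zero. Iiduka [15] admitted nonmonotone $F$ in a related method with one firmly nonexpansive operator. His hypotheses concern the generated sequence and include displacements of order $o(\lambda_k)$.

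Here we remove monotonicity from [12, Theorem 6.3]. We assume that the iterates are bounded. This is automatic for strongly monotone $F$ and can always be arranged if $C$ is bounded (Proposition 4.1). Under (i)–(v) we prove the following.

- The iterates follow the projected flow of $F$ on $C$, with an explicit error. They converge to any point that attracts all bounded sets under this flow (Theorem 4.2). This contains [12, Theorem 6.3].
- Let $F=\nabla f$, where $f$ has the Kurdyka–Łojasiewicz property on $C$, and let the iterates be relatively compact. Then all cluster points are solutions. For nonincreasing steps with $\sum_k\lambda_k\sqrt{\delta(\lambda_k)}<\infty$, the whole sequence converges (Theorem 5.2). The function $\delta$ is determined by (iv) and (v), and such steps always exist.
- Among nonincreasing steps, this condition is necessary for convergence on all problems with a given modulus of regularity (Theorem 6.1). For Hölder exponent $\gamma$ and $\lambda_k=(k+1)^{-a}$, the exact range is $\frac{4-2\gamma}{4-\gamma}<a\le1$.

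We are not aware of an earlier theorem giving convergence of (1.1) for this class of nonconvex problems. Since we retain (iv) and (v), our results do not contain the infinite dimensional theorems of [1, 10, 11].

Several tools are borrowed. Comparison of an iteration with a flow is the method of asymptotic pseudotrajectories [4], which Bianchi and Hachem [5] applied to random monotone operators and constraints. The Moreau envelope was used as a Lyapunov function by Davis and Drusvyatskiy [13]. Adding the tail of an error series to the energy in a Łojasiewicz argument is an idea found in [14, 17]. To reach the exact step condition, we also build a part of the desingularizing function from the steps themselves.

Section 2 collects known facts. Section 3 expresses (iv) and (v) through moduli and estimates $d(u^k,C)$. Sections 4 and 5 contain the convergence theorems, and Section 6 the converse. Examples are given in Section 7, and a lemma on real functions is proved in the Appendix.

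## 2. Preliminaries

The letter $K$ denotes positive constants that do not depend on the iteration indices. Its value may change from line to line.

2.1. **Quasi-nonexpansive operators.** An operator $T$ with a fixed point is *$\rho$-strongly quasi-nonexpansive* if
$$\|Tx-z\|^2\le\|x-z\|^2-\rho\|Tx-x\|^2\qquad(x\in\mathcal H,\ z\in\operatorname{Fix}T).$$
For $\rho=0$ it is called *quasi-nonexpansive*; the set $\operatorname{Fix}T$ is then closed and convex. For $\rho=1$ it is called a *cutter*; equivalently, $\langle x-Tx,z-Tx\rangle\le0$. The relaxation $\mathrm{Id}+\alpha(T-\mathrm{Id})$ of a cutter, $0<\alpha\le2$, is $\frac{2-\alpha}{\alpha}$-strongly quasi-nonexpansive. See [9, Chapter 2].

A family $\mathcal T$ is *uniformly approximately shrinking* if for every bounded set $B$ and every $\eta>0$ there is $\beta>0$ such that
$$x\in B,\quad T\in\mathcal T,\quad\|Tx-x\|<\beta\quad\Longrightarrow\quad d(x,\operatorname{Fix}T)<\eta.$$
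This is equivalent to the sequential form in [12, Definition 5.1], because counterexamples for $\beta=1,\frac12,\frac13,\dots$ form a bounded sequence. An operator $T$ is *approximately shrinking* if $\{T\}$ has this property. The family $\mathcal F$ is *boundedly regular* if, with the same quantifiers, $\max_id(x,\operatorname{Fix}U_i)<\beta$ implies $d(x,C)<\eta$.

2.2. **The projected flow.** Let $N_C(z)$ be the normal cone of $C$ at $z\in C$, and put $\operatorname{res}(z)=d(0,Fz+N_C(z))$. The solutions of $\mathrm{VIP}(F,C)$ are the zeros of $\operatorname{res}$. We will often use the inequality
$$\langle n,x-z\rangle\le\langle n,x-P_Cx\rangle\le\|n\|\,d(x,C)\qquad(n\in N_C(z),\ x\in\mathcal H).\tag{2.1}$$

For each $z\in C$ there is a unique locally Lipschitz curve $x:[0,\infty)\to C$ with $x(0)=z$ and
$$n(t):=-\dot x(t)-Fx(t)\in N_C(x(t))\quad\text{for a.e. }t.$$
This is [8, Theorem 3.17] for the maximal monotone operator $F+\kappa\,\mathrm{Id}+N_C$. We write $x(t)=S(t)z$. The maps $S(t)$ form a semigroup, whose common fixed points are the solutions of $\mathrm{VIP}(F,C)$.

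Since $\langle n(t),x(t\pm h)-x(t)\rangle\le0$, the vectors $n(t)$ and $\dot x(t)$ are orthogonal. Thus both have norm at most $\|Fx(t)\|$. By Gronwall's inequality, $x(t)$ and $n(t)$ stay bounded when $z$ and $t$ do. The monotonicity of $N_C$ gives
$$\tfrac12\tfrac{d}{dt}\|x-z\|^2\le\kappa\|x-z\|^2+\operatorname{res}(z)\|x-z\|,$$
and the analogous inequality without the last term for the difference of two trajectories. Therefore
$$\|S(t)z-z\|\le te^{\kappa t}\operatorname{res}(z),\qquad\|S(t)z-S(t)z'\|\le e^{\kappa t}\|z-z'\|.\tag{2.2}$$

2.3. **The Kurdyka–Łojasiewicz property.** Let $F=\nabla f$. The function $f$ has the *KL property on $C$ at* $\bar z\in C$ if there are $\beta>0$ and a positive, nonincreasing, integrable function $\Gamma$ on $(0,\beta)$ such that
$$\Gamma(f(z)-f(\bar z))\operatorname{res}(z)\ge1\tag{2.3}$$
whenever $z\in C$, $\|z-\bar z\|<\beta$ and $0<f(z)-f(\bar z)<\beta$. Here $\Gamma$ is the derivative of the usual desingularizing function. In $\mathbb R^n$ the property holds at every point of $C$ if $f$ and $C$ are semialgebraic, or definable in an o-minimal structure [2, 7].

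## 3. Moduli of approximately shrinking operators and methods

**Definition 3.1.** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. For $\lambda>0$, let $r(\lambda)$ be the positive solution of $r^2=\lambda\omega(r)$, and put
$$\delta(\lambda):=\omega(r(\lambda)),\qquad\text{so that}\qquad\delta(\lambda)=\omega\big(\sqrt{\lambda\delta(\lambda)}\big).$$

By concavity, $\omega(r)/r$ is nonincreasing. Hence $\omega(r)/r^2$ decreases strictly from $\infty$ to $0$, and $r(\lambda)$ is well defined. Also, $\omega(cr)\le c\,\omega(r)$ for $c\ge1$, and $r\le K\omega(r)$ on bounded intervals. For $\omega(r)=r^\gamma$ with $0<\gamma\le1$ we have $\delta(\lambda)=\lambda^{\gamma/(2-\gamma)}$.

**Lemma 3.2.** *The function $\delta$ is nondecreasing, $\delta(0+)=0$, and $\delta(\lambda)/\lambda$ is nonincreasing. In particular, $\lambda\le K\delta(\lambda)$ for bounded $\lambda$. Moreover,*
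$$\omega(r)\le c\,\delta(\lambda)+\frac{r^2}{c\lambda}\qquad(r\ge0,\ \lambda>0,\ c\ge1).\tag{3.1}$$

*Proof.* The function $r(\lambda)$ is increasing, $r(0+)=0$, and $\delta(\lambda)/\lambda=\big(\omega(r(\lambda))/r(\lambda)\big)^2$. This gives the first assertions. If $r\le r(c\lambda)$, then $\omega(r)\le\delta(c\lambda)\le c\,\delta(\lambda)$. Otherwise $\omega(r)\le r^2/(c\lambda)$. □

Suppose that (iv) and (v) hold. Lemma 8.1 provides moduli $\omega_1,\omega_2$ such that, on every bounded set and for all $k$,
$$d(x,\operatorname{Fix}T_k)\le K\omega_1(\|T_kx-x\|),\qquad d(x,C)\le K\omega_2\big(\max_id(x,\operatorname{Fix}U_i)\big).\tag{3.2}$$
Only the constant $K$ depends on the bounded set. Related moduli appear in [16, 18].

The next notion is a quantitative counterpart of the $s$-approximately shrinking methods of [12, Definition 6.1].

**Definition 3.3.** A sequence generated by (1.1) is *$\omega$-shrinking* if there are $s\ge1$, $K_0>0$ and numbers $r_k\ge0$ such that
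$$\|y^k-z\|^2\le\|u^k-z\|^2-r_k^2\qquad(z\in C,\ k\ge0),\tag{3.3}$$
$$d(u^k,C)\le K_0\,\omega(R_k+\Lambda_k)\qquad(k\ge s-1),\tag{3.4}$$
where $R_k=\big(\sum_{l=k-s+1}^kr_l^2\big)^{1/2}$ and $\Lambda_k=\sum_{l=k-s+1}^k\lambda_l$.

**Proposition 3.4.** *Under* (i)–(v), *every bounded sequence generated by* (1.1) *is $\omega$-shrinking with $\omega=\omega_2\circ\omega_1$.*

*Proof.* Put $r_k=\sqrt\rho\,\|y^k-u^k\|$, so that (3.3) holds. Given $i$ and $k\ge s-1$, choose $l\in\{k-s+1,\dots,k\}$ as in (iii). By (3.2) and the boundedness of $Fy^j$,
$$d(u^l,\operatorname{Fix}U_i)\le K\omega_1(r_l),\qquad\|u^k-u^l\|\le K(R_k+\Lambda_k).\tag{3.5}$$
The numbers $R_k+\Lambda_k$ are bounded, so $d(u^k,\operatorname{Fix}U_i)\le K\omega_1(R_k+\Lambda_k)$. The second inequality in (3.2) now gives (3.4). □

For steps satisfying (ii) we use the notation
$$d_k=d(u^k,C),\qquad t_k=\sum_{j<k}\lambda_j,\qquad\bar\lambda_k=\sup\{\lambda_j\mid t_j\ge t_k/2\},\qquad\varepsilon_k=\sqrt{\delta(\bar\lambda_k)}.$$
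The sequence $\varepsilon_k$ is positive, nonincreasing and tends to $0$. The following estimate extends the feasibility rate of [3] to general moduli and intermittent controls.

**Proposition 3.5.** *Let* (ii) *hold and let $\{u^k\}$ be bounded and $\omega$-shrinking. Then*
$$d_k+\lambda_k\le K\varepsilon_k^2\qquad(k\ge0).\tag{3.6}$$

*Proof.* Let $M=\sup_k\|Fy^k\|$. Inequality (3.3) gives $d_{i+1}\le(d_i^2-r_i^2)^{1/2}+M\lambda_i$. Hence
$$d_{i+1}\le d_i+M\lambda_i,\qquad d_{i+1}^2\le d_i^2-r_i^2+2M\lambda_id_i+M^2\lambda_i^2.$$
Let $j\ge s-1$ and suppose that $\lambda_{j-s+1},\dots,\lambda_j\le\lambda$, where $0<\lambda\le1$. Put $a=d_{j-s+1}$ and $b=d_{j+1}$. Summation over these $s$ indices yields
$$R_j^2\le a^2-b^2+2sM\lambda a+K\lambda^2.$$
Let $A=2sM+3$. By (3.4) and (3.1) with $c=\max\{1,2K_0A\}$,
$$b\le K_0\,\omega(R_j+s\lambda)+M\lambda\le K\delta(\lambda)+\frac{R_j^2}{A\lambda}.$$
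Consequently,
$$A\lambda b\le a^2-b^2+2sM\lambda a+K\lambda\delta(\lambda).$$
If $a\le b+\lambda$, the right side is at most $(A-1)\lambda b+K\lambda\delta(\lambda)$, and then $b\le K\delta(\lambda)$. We have shown that
$$d_{j+1}\le\max\{d_{j+1-s}-\lambda,\ K_1\delta(\lambda)\},\tag{3.7}$$
where $K_1$ does not depend on $j$ or $\lambda$.

Let $k'$ be the least index with $t_{k'}\ge t_k/2$, and let $n_k=\lfloor(k-k')/s\rfloor$. We have
$$(k-k')\bar\lambda_k\ge t_k-t_{k'}\ge t_k/2-\sup_j\lambda_j,$$
so $n_k\bar\lambda_k\to\infty$. For large $k$, apply (3.7) $n_k$ times with $\lambda=\bar\lambda_k$. This gives
$$d_k\le\max\{\sup_jd_j-n_k\bar\lambda_k,\ K_1\varepsilon_k^2\}=K_1\varepsilon_k^2.$$
Finally, $\lambda_k\le\bar\lambda_k\le K\varepsilon_k^2$. Enlarging $K$ covers the finitely many remaining indices. □

**Lemma 3.6.** *If the steps are nonincreasing and satisfy* (ii), *then for every $q>0$*
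$$\sum_{k\ge1}\lambda_k\varepsilon_k^{2q}\le4\sum_{k\ge0}\lambda_k\delta(\lambda_k)^q.$$

*Proof.* Put $\ell(t)=\lambda_j$ for $t\in[t_j,t_{j+1})$. If $k\ge1$ and $t\in[t_k,t_{k+1})$, then $t\le2t_k$, and so $\bar\lambda_k\le\ell(t/4)$. The left side is therefore at most $\int_0^\infty\delta(\ell(t/4))^q\,dt$, which equals the right side. □

## 4. General method for VIP with a Lipschitz continuous operator

We first give a condition for boundedness.

**Proposition 4.1.** *Let $\lambda_k\to0$. Suppose that there are $z\in C$ and $c,R>0$ such that $\langle Fx,x-z\rangle\ge c\|x-z\|^2$ whenever $\|x-z\|\ge R$. Then every sequence generated by* (1.1) *is bounded.*

*Proof.* For $\|x-z\|\ge R$ we have $\|Fx\|\le L\|x-z\|$, where $L=\kappa+\|Fz\|/R$. Let $k$ be so large that $\lambda_k\le2c/L^2$. If $\|y^k-z\|\ge R$, then
$$\|u^{k+1}-z\|^2\le(1-2c\lambda_k+L^2\lambda_k^2)\|y^k-z\|^2\le\|u^k-z\|^2.$$
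Otherwise $\|u^{k+1}-z\|\le R+\lambda_kLR$. □

Strongly monotone operators satisfy this hypothesis. If $C$ lies in a closed ball $B$, so does $F+2\kappa(\mathrm{Id}-P_B)$ for every $\kappa$-Lipschitz $F$. This operator agrees with $F$ on $C$ and so defines the same problem. If $F=\nabla f$, it is the gradient of $f+\kappa\,d(\cdot,B)^2$.

**Theorem 4.2.** *Let* (ii) *hold and let the sequence generated by* (1.1) *be bounded and $\omega$-shrinking. By Proposition 3.4, this covers every bounded sequence generated under* (i)–(v).

(a) *For every $\tau>0$ and every bounded $B\subseteq C$ there is $K$ such that*
$$\|u^l-S(t_l-t_k)z\|\le K\big(\|u^k-z\|+\varepsilon_k\big)\tag{4.1}$$
*for all $z\in B$ and all $k\le l$ with $t_l-t_k\le\tau$.*

(b) *Suppose that $S(t)z\to u^*$ as $t\to\infty$, uniformly for $z$ in bounded subsets of $C$. Then $u^*$ is the unique solution of $\mathrm{VIP}(F,C)$, and $u^k\to u^*$ in norm.*

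*Proof.* (a) Put $x(t)=S(t-t_k)z$ and $n=-\dot x-Fx$. For $k\le j<l$ and $t\in[t_j,t_{j+1}]$, let $v(t)=y^j-(t-t_j)Fy^j$. This segment joins $y^j$ to $u^{j+1}$. By (3.3) and (3.6),
$$d(v,C)+\|Fv-Fy^j\|\le K(d_j+\lambda_j)\le K\varepsilon_k^2.$$
The functions $x$, $n$ and $v$ are bounded uniformly in $z$, $k$ and $l$. Using (2.1), we obtain almost everywhere
$$\tfrac12\tfrac d{dt}\|v-x\|^2=\langle Fx-Fv,v-x\rangle+\langle Fv-Fy^j,v-x\rangle+\langle n,v-x\rangle\le\kappa\|v-x\|^2+K\varepsilon_k^2.$$
Since $x(t_j)\in C$, (3.3) gives $\|y^j-x(t_j)\|\le\|u^j-x(t_j)\|$. Therefore
$$\|u^{j+1}-x(t_{j+1})\|^2\le e^{2\kappa\lambda_j}\big(\|u^j-x(t_j)\|^2+K\lambda_j\varepsilon_k^2\big).$$
By induction, $\|u^l-x(t_l)\|^2\le e^{2\kappa\tau}\big(\|u^k-z\|^2+K\tau\varepsilon_k^2\big)$.

(b) By (2.2), $S(t)u^*=\lim_{t'\to\infty}S(t+t')z=u^*$, so $u^*$ is a solution. Every solution is fixed by the flow and hence equals $u^*$.

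Let $\eta>0$ and $B=\{P_Cu^k\mid k\ge0\}$. Choose $\tau>1$ such that $\|S(t)z-u^*\|\le\eta$ for $z\in B$ and $t\ge\tau-1$. Given $l$, let $k$ be the least index with $t_l-t_k\le\tau$. Then $k\to\infty$ as $l\to\infty$, and $t_l-t_k\ge\tau-1$ for large $l$. Inequality (4.1) with $z=P_Cu^k$ gives
$$\|u^l-u^*\|\le\eta+K(d_k+\varepsilon_k).$$
The last term tends to $0$, and $\eta$ was arbitrary. □

If $F$ is $\eta$-strongly monotone, then $\|S(t)z-u^*\|\le e^{-\eta t}\|z-u^*\|$. Thus Proposition 4.1 and Theorem 4.2(b) contain [12, Theorem 6.3]. Some assumption on $F$ is needed for convergence, as the rotation by a right angle on $C=\mathbb R^2$ shows.

## 5. The method for gradients of nonconvex functions

In this section $F=\nabla f$, condition (ii) holds, and $\{u^k\}$ is bounded and $\omega$-shrinking. Define the envelope
$$h(x)=\min_{z\in C}\Big\{\frac{f(z)}{2\kappa}+\|x-z\|^2\Big\}.$$
The function in braces is strongly convex. Its minimizer $p(x)$ is characterized by
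$$4\kappa(x-p(x))-Fp(x)\in N_C(p(x)).\tag{5.1}$$
The monotonicity of $N_C$ shows that $p$ is $\frac43$-Lipschitz. Hence $h$ is continuous and $g(x):=\|x-p(x)\|$ is Lipschitz continuous. By (5.1), the zeros of $g$ are exactly the solutions of $\mathrm{VIP}(F,C)$, and
$$\operatorname{res}(p(x))\le4\kappa g(x),\qquad\|x-P_C(x-Fx)\|\le(2+5\kappa)g(x).\tag{5.2}$$
For the second inequality, note that $p=p(x)$ satisfies $p=P_C(p-Fp+4\kappa(x-p))$.

Write $p^k=p(u^k)$, $h_k=h(u^k)$, $g_k=g(u^k)$ and $b_k=g_k+\varepsilon_k$. All these sequences are bounded.

**Lemma 5.1.** *There is $K_2>0$ such that*
$$h_{k+1}\le h_k-6\kappa\lambda_kg_k^2+K_2\lambda_k\varepsilon_k^2.\tag{5.3}$$
*If $h_k$ converges, then $g_k\to0$. If $\sum_k\lambda_kb_k<\infty$, then $u^k$ converges in norm.*

*Proof.* Take $z=p^k$ in the definition of $h(u^{k+1})$ and use (3.3). This gives
$$h_{k+1}\le h_k-2\lambda_k\langle Fy^k,y^k-p^k\rangle+K\lambda_k^2.$$
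Inequality (3.3) with $z=P_Cu^k$ implies $\|y^k-u^k\|\le2d_k$, so
$$\langle Fy^k,y^k-p^k\rangle\ge\langle Fu^k,u^k-p^k\rangle-Kd_k.$$
Let $n^k$ be the normal vector in (5.1) for $x=u^k$. By (2.1),
$$\langle Fu^k,u^k-p^k\rangle=\langle Fu^k-Fp^k,u^k-p^k\rangle+4\kappa g_k^2-\langle n^k,u^k-p^k\rangle\ge3\kappa g_k^2-Kd_k.$$
Now (5.3) follows from (3.6).

Let $J_n=\{k\mid n\le t_k<n+1\}$. For large $n$ we have $\frac12\le\sum_{k\in J_n}\lambda_k\le2$. Let $k_n$ minimize $b_k$ over $J_n$. Apply (4.1) with $\tau=2$, $k=k_n$ and $z=p^{k_n}$. Together with (2.2) and (5.2), it gives
$$\|u^l-u^{k_n}\|\le Kb_{k_n}\qquad(k_n\le l\le k_{n+1}).\tag{5.4}$$

If $h_k$ converges, then (5.3) yields $\sum_{k\in J_n}\lambda_kg_k^2\to0$, and so $b_{k_n}\to0$. Since $g$ is Lipschitz continuous, (5.4) implies $g_l\to0$. If $\sum_k\lambda_kb_k<\infty$, then $\sum_nb_{k_n}<\infty$, and (5.4) shows that $\{u^k\}$ is a Cauchy sequence. □

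**Theorem 5.2.** *Let $F=\nabla f$ be Lipschitz continuous, let* (ii) *hold, and let the sequence generated by* (1.1) *be bounded and $\omega$-shrinking. Under* (i)–(v) *one may take $\omega=\omega_2\circ\omega_1$.*

(a) *If the steps are nonincreasing and $\sum_k\lambda_k\delta(\lambda_k)<\infty$, then $f(u^k)$ converges and $\|u^k-P_C(u^k-Fu^k)\|\to0$.*

(b) *Suppose that $\{u^k\}$ is relatively compact and that $f$ has the KL property on $C$ at each of its cluster points. Then the conclusions of* (a) *hold with no further condition on the steps. In particular, every cluster point solves $\mathrm{VIP}(F,C)$.*

(c) *Suppose, in addition to the hypotheses of* (b), *that the steps are nonincreasing and*
$$\sum_{k=0}^\infty\lambda_k\sqrt{\delta(\lambda_k)}<\infty.\tag{5.5}$$
*Then $u^k$ converges in norm to a solution of $\mathrm{VIP}(F,C)$.*

*Proof.* For (a) and (b) it suffices to show that $h_k$ converges. Indeed, Lemma 5.1 then gives $g_k\to0$, so (5.2) applies and $f(u^k)-2\kappa h_k\to0$.

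(a) By Lemma 3.6, the last terms in (5.3) are summable. Hence the bounded sequence $h_k$ converges.

(b) Let $Z$ be the compact set of those cluster points that are solutions. We claim that $f(Z)$ contains no nondegenerate interval. Otherwise there are $z_n\in Z$ such that $f(z_n)$ decreases strictly and $z_n\to\bar z\in Z$. Since $\operatorname{res}(z_n)=0$, this contradicts (2.3).

Suppose that $\liminf h_k<\limsup h_k$. Since $h=f/(2\kappa)$ on $Z$, we can choose $v\notin h(Z)$ strictly between these limits. By compactness there is $\alpha>0$ such that, for large $k$, the inequality $|h_k-v|\le\alpha$ implies $g_k\ge\alpha$.

Let $k$ be large and $h_k\le v$. If $h_k\ge v-\alpha$, then (5.3) gives $h_{k+1}\le h_k$. If $h_k<v-\alpha$, it gives $h_{k+1}\le h_k+\alpha$. In both cases $h_{k+1}\le v$. Hence $\limsup h_k\le v$, a contradiction.

(c) By (b) and Lemma 5.1, it is enough to prove that $\sum_k\lambda_kb_k<\infty$. We do this in three steps.

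*Step 1.* Let $f^*=\lim f(u^k)$. Then $f=f^*$ on the compact set of cluster points. Since $g_k\to0$, the distance from $p^k$ to this set tends to $0$, and $f(p^k)\to f^*$. Cover the set by finitely many of the balls from Subsection 2.3 and add the corresponding functions. We obtain a positive, nonincreasing function $\Gamma$, integrable near $0$, such that for large $k$
$$f(p^k)>f^*\quad\Longrightarrow\quad4\kappa\,\Gamma(f(p^k)-f^*)\,g_k\ge1.\tag{5.6}$$

*Step 2.* Lemma 3.6 gives $\sum_k\lambda_k\varepsilon_k<\infty$. Put $Q_k=\sum_{j\ge k}\lambda_j\varepsilon_j^2$. The steps are positive, so $Q_k$ decreases strictly to $0$. Define
$$\Gamma_1(w)=1/\varepsilon_j\qquad\text{for }Q_{j+1}<w\le Q_j.$$
This function is nonincreasing because $\varepsilon_j$ is. It is also integrable:
$$\int_0^{Q_0}\Gamma_1(w)\,dw=\sum_j\lambda_j\varepsilon_j<\infty.$$

*Step 3.* Let $L=K_2+1$ and
$$W_k=h_k-\frac{f^*}{2\kappa}+LQ_k=\frac{f(p^k)-f^*}{2\kappa}+g_k^2+LQ_k.$$
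By (5.3), there is $c>0$ with
$$W_k-W_{k+1}\ge\lambda_k(6\kappa g_k^2+\varepsilon_k^2)\ge c\lambda_kb_k^2.\tag{5.7}$$
Since $W_k\to0$, all $W_k$ are positive. One of the three terms in the second expression for $W_k$ is at least $W_k/3$. For large $k$ we have the following alternatives.

- If it is the first term, (5.6) gives $1/b_k\le4\kappa\,\Gamma(2\kappa W_k/3)$.
- If it is the second, then $1/b_k\le\sqrt{3/W_k}$.
- If it is the third, then $1/b_k\le1/\varepsilon_k=\Gamma_1(Q_k)\le\Gamma_1(W_k/(3L))$.

Thus $1/b_k\le\Gamma_2(W_k)$ for all $k$ from some $k_0$ on, where
$$\Gamma_2(w)=4\kappa\,\Gamma(2\kappa w/3)+\sqrt{3/w}+\Gamma_1(w/(3L))$$
is nonincreasing and integrable on $(0,W_{k_0}]$. By (5.7),
$$c\sum_{k\ge k_0}\lambda_kb_k\le\sum_{k\ge k_0}(W_k-W_{k+1})\Gamma_2(W_k)\le\int_0^{W_{k_0}}\Gamma_2(w)\,dw<\infty.\qquad\square$$

**Remark 5.3.** For every modulus there are nonincreasing steps satisfying (ii) and (5.5). Choose $\ell_n\downarrow0$ with $\ell_n\le1$ and $\delta(\ell_n)\le4^{-n}$, and use the step $\ell_n$ exactly $\lceil1/\ell_n\rceil$ times. The moduli in (3.2) depend only on $\mathcal T$ and $\mathcal F$, so this choice does not depend on $f$ or $u^0$.

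**Remark 5.4.** In Theorem 5.2 it is enough that $\nabla f$ be Lipschitz continuous on bounded sets. Multiply $f$ by a smooth cutoff function of $\|x\|^2$ that equals $1$ near a closed ball containing all $u^k$ and $y^k$. The iterates, the other hypotheses and the conclusions are unchanged.

## 6. Necessity of the step size condition

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$.

**Theorem 6.1.** *Let $\omega$ be a modulus. Let the steps be nonincreasing, satisfy* (ii) *and violate* (5.5). *Put $C=\{(\zeta,0)\mid|\zeta|\le1\}$. Then there are $\mu>0$, a point $u^0$ and a continuous cutter $T$ on $\mathbb R^3$ with the following properties.*

(a) *$\operatorname{Fix}T=C$, and $d(x,C)\le K\omega(\|Tx-x\|)$ on every bounded set. Thus* (i)–(v) *hold with $m=s=1$ and $T_k=U_1=T$.*

(b) *For $f(\zeta,\xi)=-\frac\mu2|\zeta|^2$ and $F=\nabla f$, the sequence* (1.1) *is bounded, and its cluster points fill the circle $\{(\zeta,0)\mid|\zeta|=1\}$.*

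*Proof.* We first prescribe the orbit and then construct $T$.

*Step 1.* Choose $\mu\in(0,1]$ with $\mu\lambda_0\le1$ and $\delta(\mu\lambda_0)\le1$. Put $a_k=\mu\lambda_k$ for $k\ge0$ and $a_{-1}=a_0$. For $k\ge-1$ let
$$\delta_k=\delta(a_k),\qquad\xi_k=\tfrac16(-1)^k\sqrt{a_k\delta_k}.$$
Let $\theta_{-1}=0$ and $\theta_{k+1}=\theta_k+\alpha_k$, where
$$\tfrac1{12}a_k\sqrt{\delta_{k+1}}\le\alpha_k\le\tfrac16a_k\sqrt{\delta_{k+1}}$$
and the $\alpha_k$ are chosen so that the $\theta_k$ are distinct modulo $2\pi$. For $k\ge-1$ define
$$y^k=\big((1+\delta_k)e^{i\theta_k},\ \xi_k\big),\qquad u^{k+1}=\big((1+a_k)(1+\delta_k)e^{i\theta_k},\ \xi_k\big).$$
Then $u^{k+1}=y^k-\lambda_kFy^k$ for $k\ge0$. We have $\alpha_k\to0$. Since $\delta(\mu\lambda)\ge\mu\delta(\lambda)$ and (5.5) fails, we also have $\sum_k\alpha_k=\infty$. Hence the cluster points of $u^k$ fill the circle.

*Step 2.* For $k\ge0$ let
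$$E_k=\{w\mid\langle u^k-y^k,w-y^k\rangle\le0\}.$$
We show that $C\subseteq E_{k+1}$ for all $k\ge-1$. Rotate so that $\theta_{k+1}=0$, and put $A=(1+a_k)(1+\delta_k)\le4$. Then $u^{k+1}-y^{k+1}=(\nu-i\sigma,\ \xi_k-\xi_{k+1})$, where
$$\nu=A\cos\alpha_k-1-\delta_{k+1}\ge a_k-2\alpha_k^2\ge a_k/2,\qquad0\le\sigma=A\sin\alpha_k\le4\alpha_k.$$
For $w\in C$ it follows that
$$\langle u^{k+1}-y^{k+1},w\rangle\le\sqrt{\nu^2+\sigma^2}\le\nu+\frac{\sigma^2}{2\nu}\le\nu+\tfrac49a_k\delta_{k+1}.$$
By Lemma 3.2, $|\xi_{k+1}|\le|\xi_k|$ and $a_{k+1}\delta_k\le a_k\delta_{k+1}$. The latter gives $|\xi_k\xi_{k+1}|\le a_k\delta_{k+1}/36$. Therefore
$$\langle u^{k+1}-y^{k+1},y^{k+1}\rangle\ge(1+\delta_{k+1})\nu-2|\xi_k\xi_{k+1}|\ge\nu+\tfrac49a_k\delta_{k+1},$$
which proves the inclusion.

The signs of $\xi_k$ alternate, so $d(u^{k+1},E_{k+1})=\|u^{k+1}-y^{k+1}\|\ge|\xi_k|>0$. Also $a_k\le K\delta_k$ and $\delta_k=\omega(6|\xi_k|)$. Thus
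$$d(u^{k+1},C)\le\delta_k+2a_k+|\xi_k|\le K\delta_k\le K\omega\big(d(u^{k+1},E_{k+1})\big).\tag{6.1}$$

*Step 3.* The points $u^k$ are distinct, lie outside $C$ and accumulate only in $C$. Choose pairwise disjoint closed balls $B_k$ with centers $u^k$ and positive radii at most $\frac12d(u^k,E_k)$. Let $\varphi_k:\mathbb R^3\to[0,1]$ be continuous, equal to $1$ at $u^k$ and zero outside $B_k$. Put
$$Tx=P_Cx+\sum_k\varphi_k(x)\,(P_{E_k}x-P_Cx).$$
Then $Tu^k=y^k$, so the prescribed orbit is generated by (1.1).

For $x\in B_k$ we have $Tx\in E_k$. Hence
$$\|Tx-x\|\ge\tfrac12d(u^k,E_k),\qquad d(x,C)\le2d(u^k,C).$$
Outside the balls, $T=P_C$. Together with (6.1), this proves the inequality in (a) and the equality $\operatorname{Fix}T=C$.

For fixed $x$ and $w\in C$, the set $\{y\mid\langle x-y,w-y\rangle\le0\}$ is convex. It contains $P_Cx$ and every $P_{E_k}x$, and hence $Tx$. So $T$ is a cutter. It is continuous outside $C$ because the sum is locally finite there. It is continuous at points of $C$ because it is quasi-nonexpansive. □

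Theorems 5.2 and 6.1 give the following characterization.

**Corollary 6.2.** *Let $\omega$ be a modulus, and let the steps be nonincreasing and satisfy* (ii). *Then the following are equivalent:*

(a) *condition* (5.5) *holds;*

(b) *whenever $\mathcal H=\mathbb R^n$, the set $C$ is semialgebraic and $F$ is the Lipschitz continuous gradient of a semialgebraic function, every bounded $\omega$-shrinking sequence generated by* (1.1) *converges to a solution of $\mathrm{VIP}(F,C)$.*

*For $\omega(r)=r^\gamma$, $0<\gamma\le1$, condition* (5.5) *reads $\sum_k\lambda_k^{(4-\gamma)/(4-2\gamma)}<\infty$.*

In particular, square summability of the steps is not sufficient, even when $\gamma=1$.

**Remark 6.3.** For $\gamma=1$, divergence already occurs with metric projections in the plane. Let $C$ be the unit disc in $\mathbb C$, $U_1=P_C$, $F=-\mathrm{Id}$ and $u^0=1$. Let $1\ge\lambda_k\downarrow0$ with $\sum_k\lambda_k^{3/2}=\infty$.

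For even $k$ take $T_k=P_C$. For odd $k$ we have, inductively, $u^k=(1+\lambda)e^{i\theta}$ with $\lambda=\lambda_{k-1}$. Let $T_k$ be the projection onto $\{w\mid\langle w,e^{i(\theta-\alpha)}\rangle\le1\}$, where $\alpha=\sqrt\lambda/2$. Then
$$y^k=e^{i\theta}(1+\lambda-\nu\cos\alpha+i\nu\sin\alpha),\qquad\nu=(1+\lambda)\cos\alpha-1\in[\lambda/2,\lambda].$$
Thus $|y^k|\ge1$, and the argument increases by an amount comparable to $\lambda^{3/2}$. The other operations preserve the argument, so the iterates wind around the circle indefinitely. Conditions (i)–(v) hold with $s=2$ and linear moduli.

## 7. Examples

**Example 7.1.** (*String-averaging*) Let the $U_i$ be approximately shrinking cutters, and let (ii) and (v) hold. Fix $\vartheta\in(0,1]$ and $q\ge1$. As in [12, Procedure 7.1], let $T_k$ be a convex combination, with weights at least $\vartheta$, of compositions of at most $q$ relaxations of the $U_i$. The relaxation parameters lie in $[\vartheta,2-\vartheta]$. Suppose that every $U_i$ is used in any $s$ consecutive iterations.

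Let $m_k$ be the largest displacement made by a single relaxation while $T_ku^k$ is computed. Each relaxation is $\frac\vartheta2$-strongly quasi-nonexpansive. By the convexity of $\|\cdot\|^2$, (3.3) holds with $r_k^2=\vartheta^2m_k^2/2$. The point $y^k$ and all intermediate points lie within $qm_k$ of $u^k$.

Let $\omega_1$ be a modulus of the family $\{U_i\}$ as in (3.2), and let the iterates be bounded. If $U_i$ is used in iteration $l$, then
$$d(u^l,\operatorname{Fix}U_i)\le qm_l+K\omega_1(m_l/\vartheta).$$
Hence (3.5) holds, and the sequence is $(\omega_2\circ\omega_1)$-shrinking. So Theorems 4.2 and 5.2 also remove monotonicity from [12, Theorem 7.6].

**Example 7.2.** (*Semialgebraic problems*) In Example 7.1, let $\mathcal H=\mathbb R^n$ and let the $U_i$ be continuous semialgebraic cutters. Metric projections onto closed convex semialgebraic sets are of this kind. On any closed ball, Łojasiewicz's inequality [6, Corollary 2.6.7] gives (3.2) for the $U_i$ with power functions as moduli. Every bounded sequence of iterates is therefore $r^\gamma$-shrinking for some $\gamma\in(0,1]$.

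The steps $\lambda_k=c/(k+1)$, $c>0$, satisfy (5.5) for every such $\gamma$. Consequently, for any polynomial $f$, bounded iterates converge to a solution of $\mathrm{VIP}(\nabla f,C)$. This requires neither a constraint qualification nor knowledge of $\gamma$.

**Example 7.3.** (*Compact perturbations*) Let $F=\nabla f=F_1+F_2$, where $F_1$ is $\eta$-strongly monotone and $F_2$ maps bounded sets to relatively compact sets. Then relative compactness need not be assumed in Theorem 5.2(c).

Indeed, (5.5) and the proof of part (a) give $g_k\to0$. If $p^{k_n}\rightharpoonup u$, then $u\in C$, and (5.1) yields $\limsup_n\langle Fp^{k_n},p^{k_n}-u\rangle\le0$. Both $\langle F_2p^{k_n},p^{k_n}-u\rangle$ and $\langle F_1u,p^{k_n}-u\rangle$ tend to $0$. Hence $\limsup_n\eta\|p^{k_n}-u\|^2\le0$, and so $u^{k_n}\to u$.

**Example 7.4.** (*Games*) Let $C=D_1\times\dots\times D_N$ in a product of Hilbert spaces, and write $F=(F_1,\dots,F_N)$. Assume the following strong form of Rosen's condition [19]: for some weights $w_j>0$ and some $\eta>0$,
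$$\sum_jw_j\langle F_jx-F_jx',x_j-x'_j\rangle\ge\eta\|x-x'\|^2\qquad(x,x'\in C).$$
The cone $N_C$ is the product of the cones $N_{D_j}$. Thus $S(t)$ contracts exponentially in the norm $(\sum_jw_j\|x_j\|^2)^{1/2}$, and the hypothesis of Theorem 4.2(b) holds.

Under (i)–(v), bounded iterates therefore converge to the unique solution. The method does not use the weights, and the $T_k$ need not respect the product structure. An instance is $Fx=(x_1+10x_2,\ x_2)$ on $[-1,1]^2$, with $w=(1,100)$. This operator is not even pseudomonotone, since $F0=0$ and $\langle Fx,x\rangle<0$ for $x=(1,-1)$.

## 8. Appendix

**Lemma 8.1.** *Let $a,b$ be nonnegative functions on a set $X$, and let $X_1,X_2,\dots\subseteq X$. Suppose that $b$ is bounded on each $X_n$. Suppose also that for each $n$ and $\eta>0$ there is $\beta>0$ such that $x\in X_n$ and $a(x)<\beta$ imply $b(x)<\eta$. Then there are a modulus $\omega$ and constants $K_n$ such that $b\le K_n\,\omega\circ a$ on $X_n$.*

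*Proof.* Put
$$\psi_n(r)=r+\inf\{\eta+cr\mid\eta,c\ge0,\ b\le\eta+ca\text{ on }X_n\}.$$
Every $\eta>0$ is admissible, with $c=\sup_{X_n}b/\beta$. Hence $\psi_n$ is finite, concave and increasing, and $\psi_n(0+)=\psi_n(0)=0$. So $\psi_n$ is a modulus, and $b\le\psi_n\circ a$ on $X_n$.

Since $\psi_n(r)\le\psi_n(1)\max\{1,r\}$, the series $\omega=\sum_n2^{-n}\psi_n/\psi_n(1)$ converges locally uniformly to a modulus. Take $K_n=2^n\psi_n(1)$. □

To obtain (3.2), apply the lemma to $X_n=\{x\mid\|x\|\le n\}\times\mathcal T$ and to $X_n=\{x\mid\|x\|\le n\}$.
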